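# Deterministic Online Matching with Decomposable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online matching with free disposal, jobs arrive one at a time, each is assigned to a machine on arrival, and every machine is paid only for its best job. The weights are *decomposable* when a job of size $w$ is worth $sw$ on a machine of speed $s$. Charikar, Henzinger and Nguyễn (2014) introduced this problem and placed its deterministic competitive ratio between $\Phi=\frac{1+\sqrt5}{2}\approx1.618$ and $2$. They observed that thresholds beat $2$ with one fast machine and identical slow ones, and left arbitrary speeds open. We give a deterministic threshold algorithm that is $1.66$-competitive for every set of speeds. For a special case, we follow an idea of Genalti, Azize and Perchet (2026) in packet scheduling: take the thresholds from the recurrence that proves the lower bound. With one fast machine and at most $K$ distinct sizes, this idea gives the exact ratio for every $K$. With arbitrary speeds, we enforce two linear constraints similar to ones the recurrence satisfies, and certify the ratio through a recursively defined convex price function.

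## 1 Introduction

*Online weighted matching with free disposal* is a model of display advertising introduced by Feldman et al. (2009). Offline vertices represent advertisers and online vertices represent impressions. An advertiser may receive several impressions, and pays for the most valuable one. Greedy assignment is $2$-competitive, and no deterministic algorithm does better, even with weights in $\{0,1\}$ (Karp et al., 1990).

Randomization overcomes this barrier (Fahrbach et al., 2022; Blanc and Charikar, 2021). Recently, Farhadi and Hajiaghayi (2026) gave a computer-assisted proof that a randomized algorithm collects a $0.6$ fraction of the optimum in expectation.

Charikar et al. (2014) singled out the case of *decomposable weights*. Here the graph is complete, and an edge weight is the product of a machine's *speed* and a job's *size*. The $\{0,1\}$ lower bound no longer applies. They proved that greedy still has ratio $2$, that no deterministic algorithm beats $\Phi$, and that a randomized algorithm collects a $0.5664$ fraction of the optimum.

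Section 2 of their paper also describes a deterministic strategy for one fast machine and several identical slow ones: replace the job on the fast machine only when the new job is larger by a fixed factor. The authors state that they do not know how to extend it to an arbitrary set of machines. To our knowledge, the resulting question has remained open:

> *Can a deterministic algorithm have competitive ratio bounded away from $2$ for all sets of speeds?*

We show that it can. Our ratio of $1.66$ is within $2.6\%$ of the lower bound. We do not determine whether $\Phi$ itself is attainable.

**Motivating Example.** In the application of Charikar et al. (2014), all advertisers compete for one market segment. A speed is an advertiser's value for a click, and a size is a user's click probability. Future traffic may react to past allocations. The randomized guarantees above concern inputs fixed in advance, whereas a deterministic guarantee also covers such reactions.

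### 1.1 Existing Results and Summary of Contributions

Table 1 places our main result among the published bounds. All ratios are written as numbers at least $1$.

| Weights | Algorithm type | Earlier work | This paper |
|---|---|---|---|
| General | Det. (tight) | $2$ (Karp et al., 1990; Feldman et al., 2009) | |
| General | Rand. (upper) | $5/3$ (Farhadi and Hajiaghayi, 2026) | |
| Decomposable | Rand. (upper) | $1.766$ (Charikar et al., 2014) | |
| Decomposable | Det. (upper) | $2$ (greedy) | $\mathbf{1.66}$ |
| Decomposable | Det. (lower) | $\Phi$ (Charikar et al., 2014) | |

*Table 1: Competitive ratios for online matching with free disposal.*

- With one fast machine, enough identical slow machines, and at most $K$ distinct sizes, we characterize the attainable ratios (Proposition 3.1). The thresholds in this case satisfy constraints similar to those of the general algorithm.
- With arbitrary speeds and sizes, we give a deterministic $1.66$-competitive algorithm (Theorem 4.1). It stores one number per machine and collects more than a $0.602$ fraction of the optimum.
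- A deterministic algorithm that knows only the order of the speeds cannot beat $2$ (Proposition 4.2).

## 2 Setting and Technical Tools

There are $m$ machines with known speeds $s_1,\dots,s_m>0$. Jobs with positive sizes arrive online, and each is irrevocably assigned to a machine or discarded. The *load* $y_i$ of machine $i$ is the largest size assigned to it, or $0$ if there is none. Discarding is only a convenience. If every job must be assigned, we place such a job anywhere and leave it out of our records, which cannot decrease the gain.

**Competitive Ratio.** The gain of an algorithm is $G_{\mathtt{ALG}}=\sum_i s_iy_i$, evaluated at the final loads. The best offline gain is $G_{\mathtt{OPT}}$. An algorithm is *$R$-competitive* if $G_{\mathtt{OPT}}\le R\,G_{\mathtt{ALG}}$ on every input.

**Price Functions.** We charge every job a price that depends on its size, and let each machine pay for all the jobs it has received. The next lemma is the usual weak duality argument for matchings.

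**Lemma 2.1 (Price certificate).** *Let $X_i$ be the list of sizes assigned to machine $i$. Suppose that $V:[0,\infty)\to[0,\infty)$ vanishes at $0$ and at the size of every discarded job, and that*

$$s_i(t-Ry_i)+\sum_{p\in X_i}V(p)\le V(t)\qquad\text{for all } i \text{ and all } t\ge0. \tag{1}$$

*Then $G_{\mathtt{OPT}}\le R\,G_{\mathtt{ALG}}$.*

All proofs are in the appendices.

### 2.1 Connection with Packet Scheduling

Hajek (2001) proved a lower bound of $\Phi$ for packet scheduling with deadlines. His adversary releases weights $x_0<x_1<\cdots$, chosen by a recurrence so that the algorithm suffers the same ratio wherever it leaves the sequence. Genalti et al. (2026) turn this adversary into an algorithm for $K$ packet types. They divide time into epochs, use the ratio of $x_j$ and $x_{j+1}$ as the threshold in step $j$ of an epoch, and bound each epoch through the resulting linear constraints.

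The lower bound of Charikar et al. (2014) also comes from a recurrence. In Section 3 we apply the same design principle to it, with the successive jobs of the fast machine in the role of an epoch. No theorem about packet scheduling is used in our proofs.

## 3 Exact Thresholds for One Fast Machine

In this section, one machine has speed $a>1$, and there are at least as many machines of speed $1$ as jobs. Fix a target ratio $1<R<a$.

Suppose that the fast machine has received every job so far, with total size $S$ and largest size $y$. The current ratio is at most $R$ exactly when

$$S/y\le\sigma^*:=1+(R-1)a.$$

If a larger job $w$ is now sent to a slow machine, the ratio is at most $R$ exactly when $aw+S\le R(ay+w)$. Imposing equality at every step gives

$$\sigma_0=1,\qquad \gamma_j=\frac{Ra-\sigma_j}{a-R},\qquad \sigma_{j+1}=1+\frac{\sigma_j}{\gamma_j}. \tag{2}$$

Here $\sigma_j$ stands for $S/y$ and $\gamma_j$ for $w/y$. The recurrence continues as long as $\sigma_j\le\sigma^*$, which ensures $\gamma_j>1$.

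Algorithm $\mathtt{ALG}^{\gamma}$ gives the first job to the fast machine. After $j$ replacements on that machine, it replaces the load $y$ by a new job $w$ if $w\ge\gamma_jy$. Every other job goes to an empty slow machine.

**Proposition 3.1 (Exact ratio with $K$ sizes).** *In this setting, an $R$-competitive deterministic algorithm for inputs with at most $K$ distinct sizes exists if and only if $\sigma_0,\dots,\sigma_{K-1}$ are all defined and at most $\sigma^*$. In that case $\mathtt{ALG}^{\gamma}$ is $R$-competitive.*

For example, the optimal ratio for $a=K=2$ is $5/4$. The golden ratio is the critical value of the recurrence.

**Lemma 3.2 (The recurrence at $\Phi$).**

1. *If $R=\Phi<a$, then for every $j$ we have $\sigma_j<\sigma^*$ and*
$$\gamma_j>\Phi,\qquad \sigma_j-1<a/\Phi^2. \tag{3}$$
2. *If $a=\Phi^3$ and $1<R<\Phi$, then some $\sigma_j$ exceeds $\sigma^*$.*

Part 2 recovers the lower bound of Charikar et al. (2014). Part 1 and continuity give a ratio strictly below $\Phi$ for each $a>\Phi$ and each finite $K$.

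The constraints (3) have the same form for every $a$. Each replacement multiplies the load by at least $\Phi$. The displaced jobs, valued at the slow speed, are worth at most a $\Phi^{-2}$ fraction of the fast machine's gain. Our algorithm for arbitrary speeds has two similar properties.

## 4 Improving the Competitive Ratio of 2 for Arbitrary Speeds

### 4.1 A 1.66-Competitive Algorithm

We replace $\Phi$ by $R=1.66$ and $\Phi^{-2}\approx0.382$ by $3/8$. Put $q=1/R$ and define the nonincreasing function

$$f(r)=\begin{cases}1-r, & 0\le r\le 3/8,\\[2pt] \dfrac{3(1-r)}{8r}, & 3/8\le r\le q,\\[6pt] 0, & r>q.\end{cases}$$

> **Algorithm 1:** $\mathtt{ALG}^{f}$
>
> 1. Set $y_i\leftarrow0$ for every machine $i$.
> 2. When a job of size $w$ arrives, find a machine $i$ with the largest *score* $s_if(y_i/w)$, breaking ties by index.
> 3. If this score is positive, assign the job to $i$ and set $y_i\leftarrow w$. Otherwise discard the job.

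To see the link with (3), compare a machine of speed $a$ and load $y$ with an empty machine of speed $1$. The first scores at least as much as the second exactly when

$$w\ge Ry,\qquad y\le\tfrac38\,a(w-y),\qquad w\le a(w-y).$$

The first condition is the growth constraint. The second, summed over successive replacements, bounds the displaced jobs. The third says that the replacement gains at least as much as using the empty machine.

**Theorem 4.1 (Competitive ratio of $\mathtt{ALG}^{f}$).** *For every set of speeds and every finite sequence of jobs,*

$$G_{\mathtt{OPT}}\le1.66\,G_{\mathtt{ALG}^{f}}.$$

*Proof Idea.* The left side of (1) is a line in $t$. We define $V(t)$ as the maximum of the lines whose load is below $t$. This is a recursion, since each of these lines uses only prices of smaller jobs. Inequality (1) then holds by definition to the right of each load. To prove it on the left, we process the loads in increasing order and establish three estimates. The first bounds the total price of a machine's displaced jobs. The second bounds the price of a job $z$ by the best score available to a job $Rz$. The third bounds the increments of $V$ below a given size. The details are in Appendix B.3.

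### 4.2 Lower Bound for Ordinal Algorithms

Call an algorithm *ordinal* if it is given only a list of the machines in nonincreasing order of speed. The randomized algorithm of Charikar et al. (2014) is ordinal. A deterministic improvement cannot be.

**Proposition 4.2 (The order of the speeds is not enough).** *No deterministic ordinal algorithm has a competitive ratio $R'<2$ valid for all $m$.*

## 5 Final Remarks and Future Directions

The deterministic competitive ratio for decomposable weights lies in $[\Phi,1.66]$. Two difficulties separate this result from the case of one fast machine.

**Interacting epochs.** In packet scheduling, epochs follow one another. Here all machines build their job sequences concurrently, and the value of a displaced job depends on the other machines. The price function summarizes this dependence, so that each machine can be charged separately.

**Steep prices.** A very fast machine contributes a very steep line, and slower machines cannot pay for the resulting increments of $V$. The analysis therefore adds a copy of each machine with capped speed. These copies raise some prices but limit the slope of $V$.

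### 5.1 Future Directions

The main remaining question is whether $\Phi$ is attainable for arbitrary speeds. Our analysis uses the slack between $\Phi$ and $1.66$ in several places, so it does not answer this. Another question is the exact ratio with $K$ distinct sizes and arbitrary speeds, for which Proposition 3.1 gives lower bounds.

## References

- G. Blanc and M. Charikar. Multiway online correlated selection. FOCS, 2021. arXiv:2106.05579.
- M. Charikar, M. Henzinger and H. L. Nguyễn. Online bipartite matching with decomposable weights. ESA, 2014. arXiv:1409.2139.
- M. Fahrbach, Z. Huang, R. Tao and M. Zadimoghaddam. Edge-weighted online bipartite matching. *Journal of the ACM*, 2022. arXiv:2005.01929.
- A. Farhadi and M. Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.
- J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan and M. Pál. Online ad assignment with free disposal. WINE, 2009.
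- G. Genalti, A. Azize and V. Perchet. Online packet scheduling with deadlines and learning. arXiv:2606.00835, 2026.
- B. Hajek. On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time. CISS, 2001.
- R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.

## A Technical Lemmas

Here and in Appendix B.3 we use

$$R=1.66,\qquad q=\frac1R,\qquad \rho=1.024,\qquad c=\frac{3\rho}{8}=0.384,\qquad \Lambda=\frac1{f(q)}=\frac{8}{3(R-1)}<4.05.$$

The definition of $f$ gives

$$\rho\, r f(r)\le c(1-r)\quad\text{on }[0,q],\qquad\text{with equality on }[3/8,q]. \tag{4}$$

**Lemma A.1.** *Let $0\le y\le q$ and $0\le s\le1/f(y)$. Then*

$$
\begin{aligned}
s(1-1.276y)+1.024y&\le1.553, &\qquad&\text{(5a)}\\
s(1-1.369y)+1.402y&\le1.58, &&\text{(5b)}\\
s(1-1.369y)+2.1904y&\le2.031, &&\text{(5c)}\\
s(1-1.5294y)+2.048y&\le1.657. &&\text{(5d)}
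\end{aligned}
$$

*Proof.* Each left side has the form $s(1-by)+dy$, with $1<b\le R$ and $d\ge\frac{64}{25}(b-1)$. Since $1-by\ge0$, we may take $s=1/f(y)$. On $[0,3/8]$ the derivative in $y$ is $d-(b-1)/(1-y)^2\ge0$, so we may assume $y\ge3/8$.

Put $v=1-y$, $A=\frac83b+d$ and $B=\frac83(b-1)$. The expression equals

$$A+B-Av-B/v\le(\sqrt A-\sqrt B)^2.$$

In the four cases the right side is less than $1.5527$, $1.5772$, $2.0303$ and $1.6564$, respectively. ∎

Let $\tau:[0,1]\to\mathbb R$ be the piecewise linear function with breakpoints

$$(0,\ 1.657),\qquad(0.45,\ 1.197),\qquad(0.78,\ 0.783),\qquad(1,\ 0.431).$$

It is positive and concave, and all its slopes are at least $-1.6$. Comparing values at the breakpoints gives

$$\tau(x)\ge1.657-\rho x\qquad\text{on }[0,0.45], \tag{6}$$

$$\tau(x)\ge\min\{1.58-\rho x,\ 2.031-1.6x\}\qquad\text{on }[0,1]. \tag{7}$$

For (7), use the first line on $[0,0.78]$ and the second on $[0.78,1]$.

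**Lemma A.2.** *For all $r\in[0,q]$ and $x\in[0,1]$,*

$$f(r)\bigl(\tau(x)+\rho r\bigr)+cr+x\le R.$$

*Proof.* For $r\ge3/8$, the left side equals $f(r)\tau(x)+c+x$ by (4), and this is nonincreasing in $r$. So assume $r\le3/8$. The left side is then

$$\tau(x)+x+r\bigl(1.408-\tau(x)\bigr)-1.024\,r^2.$$

For fixed $r$ it is piecewise linear in $x$, so it suffices to check the four breakpoints.

- At $x=0$ it is at most $1.657$.
- At $x=0.45$ it is at most $1.647+0.211^2/4.096<1.658$.
- At $x=0.78$ it is at most $1.563+0.625^2/4.096<1.659$.
- At $x=1$ it increases in $r$ on $[0,3/8]$, and its value at $r=3/8$ is less than $1.654$. ∎

## B Omitted Proofs

### B.1 Price Certificates

**Proof of Lemma 2.1.** Let $t_i$ be the load of machine $i$ in an optimal solution. Sum (1) over $i$ with $t=t_i$. Since discarded jobs have price zero,

$$G_{\mathtt{OPT}}-R\,G_{\mathtt{ALG}}+\sum_{\text{all jobs }w}V(w)\le\sum_iV(t_i).$$

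The nonzero $t_i$ belong to distinct jobs, so the right side is at most the sum on the left. ∎

### B.2 One Fast Machine

**Proof of Proposition 3.1.** Suppose that $\sigma_0,\dots,\sigma_{K-1}\le\sigma^*$, and run $\mathtt{ALG}^{\gamma}$. Let $y$ be the final load of the fast machine, $S$ the total size it received, and $j$ its number of replacements. Loads increase strictly, so $j\le K-1$. Induction on the replacements, using (2), gives $S\le\sigma_jy$.

Let $P$ be the total size on slow machines and $w$ the largest job. Then

$$G_{\mathtt{ALG}}=ay+P,\qquad G_{\mathtt{OPT}}=(a-1)w+S+P.$$

If $w=y$, then $G_{\mathtt{OPT}}\le(a-1+\sigma^*)y+P=Ray+P$.

If $w>y$, then $w$ went to a slow machine, so $w\le P$. No replacement followed its arrival, since the replacing job would have exceeded $w$. Hence $w<\gamma_jy$, and (2) gives $(a-R)w+S\le Ray$. Therefore

$$G_{\mathtt{OPT}}\le Ray+(R-1)w+P\le R(ay+P).$$

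Conversely, let $n\le K-1$ be the first index with $\sigma_n>\sigma^*$, and suppose that some algorithm is $R$-competitive. Release a job of size $1$. It must go to the fast machine, because $a>R$. Then release $n$ further jobs, each of size

$$w=\frac{Ray-S}{a-R}+\varepsilon y,$$

where $y$ is the previous size and $S$ is the total size so far. As $\varepsilon\to0$, the successive values of $w/y$ and $S/y$ tend to $\gamma_j$ and $\sigma_j$. So, for small $\varepsilon>0$, the sizes increase and the final value of $S/y$ exceeds $\sigma^*$.

Each job must go to the fast machine, since $aw+S>R(ay+w)$ and the input could stop there. At the end, $G_{\mathtt{OPT}}=(a-1)y+S>Ray=R\,G_{\mathtt{ALG}}$. This is a contradiction, and only $n+1\le K$ sizes were used. ∎

**Proof of Lemma 3.2.** We have $\sigma_{j+1}=T(\sigma_j)$, where $T(\sigma)=1+(a-R)\sigma/(Ra-\sigma)$ is strictly increasing on $[0,Ra)$. Moreover,

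$$T(\sigma)-\sigma=\frac{\sigma^2-\bigl(1+R+(R-1)a\bigr)\sigma+Ra}{Ra-\sigma}.$$

For $R=\Phi$, the numerator is $(\sigma-\Phi^2)(\sigma-a/\Phi)$. Thus $\mu=\min\{\Phi^2,a/\Phi\}$ is a fixed point of $T$ with $1<\mu<\sigma^*$, and $\sigma_j<\mu$ for all $j$. The bound $\sigma_j<\Phi^2$ gives $\gamma_j>\Phi$. Also $\mu-1\le a/\Phi^2$, as one checks separately for $a\ge\Phi^3$ and $a\le\Phi^3$. This proves part 1.

For $a=\Phi^3$, the function $1+R+(R-1)a-2\sqrt{Ra}$ is convex in $R$, negative at $R=1$, and zero at $R=\Phi$. So the numerator has negative discriminant for $1<R<\Phi$. Each step then increases $\sigma_j$ by at least a fixed positive amount, which proves part 2. ∎

### B.3 Arbitrary Speeds

We prove Theorem 4.1 by constructing a function $V$ that satisfies Lemma 2.1.

**Chains.** Fix a run of $\mathtt{ALG}^f$. Using the *final* loads, define

$$u(w)=\max_i s_if(y_i/w)\qquad(w>0).$$

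This function is nondecreasing. Loads only grow during the run, so the best score on the arrival of a job $w$ was at least $u(w)$. In particular, $u(w)=0$ for every discarded job.

A *chain* $C$ consists of a speed $s\ge0$ and a possibly empty list of sizes $p_0>p_1>\dots>p_n$. We put $p_{n+1}=0$. The load of $C$ is $y=p_0$, or $y=0$ if the list is empty. Each machine, with the jobs it received, is a chain satisfying

$$p_{j+1}\le qp_j\quad\text{and}\quad u(p_j)\le s\,f(p_{j+1}/p_j)\qquad(0\le j\le n), \tag{8}$$

$$s\,f(y/w)\le u(w)\qquad(w>0). \tag{9}$$

For each nonempty machine we add a *capped copy*, with the same sizes and with speed $\min\{s,\Lambda u(y)\}$. Lowering the speed preserves (9). The copy also satisfies (8), because $\Lambda u(y)f(r)\ge u(y)\ge u(p_j)$ for every $r\le q$. From now on, a chain is a machine or a capped copy.

**Prices.** Define

$$L_C(t)=s(t-Ry)+\sum_jV(p_j),\qquad V(t)=\max\bigl(\{0\}\cup\{L_C(t): C\text{ has load less than }t\}\bigr). \tag{10}$$

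There are finitely many loads, and $L_C$ uses $V$ only at points up to the load of $C$. So (10) defines $V$ successively on the intervals between consecutive loads. We have $V(0)=0$, and $L_C(t)\le V(t)$ whenever $t$ exceeds the load of $C$. For an empty chain, this inequality holds for all $t\ge0$.

Write $D=\sum_{j\ge1}V(p_j)$ for the price of the displaced jobs of a chain, so that

$$L_C(t)=s(t-Ry)+V(y)+D.$$

Call $w>0$ *regular* if $L_C\le V$ on $[0,\infty)$ for every chain $C$ with load less than $w$. If $w$ is regular, so is every smaller positive number. Moreover, on $[0,w]$ the function $V$ is then the maximum of $0$ and the lines of those chains. Hence $V$ is convex and nondecreasing on $[0,w]$, and $V(t)/t$ is nondecreasing on $(0,w]$.

Our goal is to show that every $w>0$ is regular. All statements below are invariant under rescaling all sizes or all speeds.

**Lemma B.1 (Displaced jobs).** *Let $C$ have load $y>0$, and put $r=p_1/y$. Suppose that $V(t)\le\rho\,t\,u(Rt)$ for $0<t\le qy$. Then*

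$$V(qy)\le\rho q\,sy\,f(r),\qquad D\le sy\bigl(\rho rf(r)+cr\bigr)\le c\,sy.$$

*Proof.* The first bound follows from $u(y)\le sf(r)$. For $0\le j<n$, (8) and (4) give

$$V(p_{j+1})\le\rho\,p_{j+1}u(p_j)\le\rho\,s\,p_{j+1}f(p_{j+1}/p_j)\le c\,s\,(p_j-p_{j+1}).$$

Use the third expression for $j=0$, and telescope the last one over $j\ge1$. This gives the first bound on $D$, and (4) gives the second. ∎

**Lemma B.2 (Price level).** *If $z$ is regular, then $V(z)\le\rho\,z\,u(Rz)$.*

*Proof.* We use induction on the number of distinct positive loads below $z$. Assume $V(z)>0$, and choose a chain $C$ with load $y<z$ and $V(z)=L_C(z)$. Its speed is positive, since otherwise $L_C(z)=L_C(0)\le V(0)=0$. If $y=0$, then $V(z)=sz\le z\,u(Rz)$ by (9).

Let $y>0$. By induction, Lemma B.1 applies to $C$. Rescale so that $s=y=1$, and put $t=z-1>0$. Since $D\le c$,

$$V(z)-V(1)=z-R+D\le t-0.276.$$

Convexity at the points $q<1<z$ gives

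$$V(1)\le V(q)+(1-q)\,\frac{V(z)-V(1)}{t}\le\rho qf(r)+(1-q)\Bigl(1-\frac{0.276}{t}\Bigr).$$

Substitute this and the sharper bound on $D$ into $V(z)=z-R+V(1)+D$:

$$V(z)\le z-(R-1+q)+\rho\Bigl[(q+r)f(r)+\tfrac38r\Bigr]-\frac{0.276(1-q)}{t}.$$

On $[0,3/8]$, the bracket has derivative $1-q+\frac38-2r>0$. On $[3/8,q]$ it equals $\frac38(q/r+1-q)$, which decreases. Its maximum is therefore $(5q+3)/8$, and we obtain

$$V(z)\le z-0.492-\frac{0.109}{t}. \tag{11}$$

On the other hand, (9) gives

$$\rho\,z\,u(Rz)\ge\rho\,z\,f(q/z)=\min\{\rho(z-q),\ cz(Rz-1)\}.$$

The first term exceeds the right side of (11) by

$$0.516-\rho q+0.024\,t+\frac{0.109}{t}\ \ge\ -0.101+2\sqrt{0.024\cdot0.109}\ >\ 0.$$

The second term equals $0.25344+0.89088\,t+0.63744\,t^2$. Since $0.63744\,t^2\ge0.5\,t-0.1$, it exceeds the right side of (11) by at least

$$-0.355+0.39\,t+\frac{0.109}{t}\ \ge\ -0.355+2\sqrt{0.39\cdot0.109}\ >\ 0.\qquad∎$$

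**Lemma B.3 (Price increments).** *If $w$ is regular and $0\le x\le w$, then*

$$V(w)-V(x)\le w\,u(w)\,\tau(x/w).$$

*Proof.* Assume $V(w)>0$. Choose a chain $C$ with load $y<w$ and $V(w)=L_C(w)$. As before, its speed $s$ is positive.

We first show that $s\le\Lambda u(w)$. For $y\le qw$, this follows from (9). For $y>qw$, suppose that $s>\Lambda u(y)$. Then $C$ is a machine whose capped copy has smaller speed. Since $w-Ry<0$, the line of the copy is strictly higher at $w$, contradicting the choice of $C$. So $s\le\Lambda u(y)\le\Lambda u(w)$.

In particular $u(w)>0$, and we rescale so that $w=u(w)=1$. Since $L_C\le V$,

$$V(1)-V(x)\le s(1-x). \tag{12}$$

If $y=0$, then $s\le1$ by (9), and (12) suffices because $1-x\le\tau(x)$. Assume $y>0$ from now on. Lemmas B.2 and B.1 and the choice of $C$ give

$$V(t)\le\rho t\ \text{ on }[0,q],\qquad D\le c\,sy,\qquad V(1)-V(y)=s(1-Ry)+D. \tag{13}$$

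*Lower bounds on $V$.* Put $\ell=(R-1)D/y$. We have $p_j\le q^jy$ and $\sum_{j\ge1}q^j=1/(R-1)$. Monotonicity of $V(t)/t$ therefore gives

$$\ell\le\frac{V(qy)}{qy}\le\rho. \tag{14}$$

By convexity, every slope of $V$ on $[qy,1]$ is at least $\ell$. We also claim that

$$V(x)\ge\rho x-(\rho-\ell)y\qquad\text{for }0\le x\le\min\{y,q\}. \tag{15}$$

For $x=0$ this follows from (14). For $x>0$, let $j\ge1$ be the least index with $q^jy\le x$, so that $q^{j-1}y\ge x$. Bound $V(p_i)$ by $\rho q^iy$ for $1\le i<j$, and by $q^iy\,V(x)/x$ for $i\ge j$. Summing,

$$\ell y=(R-1)D\le\rho y-\Bigl(\rho-\frac{V(x)}x\Bigr)q^{j-1}y\le\rho y-\rho x+V(x).$$

This is (15). We now distinguish three cases.

**Case 1: $y>q$.** Let $h=(V(1)-V(y))/(1-y)$. By (12), $0\le h\le s$. By (13),

$$D=h(1-y)+s(Ry-1)\ge h(R-1)y,$$

so $h\le\ell/(R-1)^2$. Put $\kappa=1/(R(R-1))>0.9$, and note that $\kappa+q=1/(R-1)$. Convexity gives

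$$V(1)-V(q)\le h(1-q)\le\kappa\ell.$$

Also $0\le V(1)-V(y)\le s(1-1.276y)$, so $y\le1/1.276<\kappa$.

For $x\ge q$, the slope bound gives

$$V(1)-V(x)\le\ell(\kappa+q-x)\le\rho(\kappa+q-x).$$

For $x\le q$, (13) and (15) give

$$V(1)-V(x)\le\kappa\ell+\rho q-\rho x+(\rho-\ell)y\le\rho(\kappa+q-x).$$

Together with (12) and $s\le\Lambda$, this yields

$$V(1)-V(x)\le\min\{1.552-\rho x,\ 4.05(1-x)\}.$$

The first term is always below $1.58-\rho x$, and it is below $2.031-1.6x$ for $x\le0.825$. The second term is below $2.031-1.6x$ for $x\ge0.825$. Now apply (7).

**Case 2: $y\le q$ and $x\ge y$.** Here $s\le1/f(y)$ by (9), so Lemma A.1 applies. Put $\theta=1.369$. For $y\le x\le\theta y$, the slope bound and (13) give

$$V(1)-V(x)\le s(1-Ry)+D\Bigl(R-(R-1)\frac xy\Bigr)\le s\,(1-1.02256\,y-0.25344\,x).$$

The last step uses $D\le csy$ and the positivity of the coefficient of $D$ on this interval. The final expression equals $s(1-1.276y)$ at $x=y$, and is at most $s(1-\theta y)$ at $x=\theta y$. For $\theta y\le x\le1$ we use (12).

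Both bounds are affine in $x$ and $\tau$ is concave, so it suffices to compare them with $\tau$ at three points.

- At $x=y$, (5a) bounds the value by $1.553-\rho x$. Since $x\le q$, this is below both lines in (7).
- At $x=\theta y$, (5b) and (5c) bound the value by both lines in (7), because $\rho\theta\le1.402$ and $1.6\,\theta=2.1904$.
- At $x=1$, the value is $0$.

**Case 3: $x<y\le q$.** Put $\lambda=(y-x)/(q-x)\in(0,1]$. Convexity, $V(q)\le\rho q$ and (15) give

$$V(y)-V(x)\le\lambda\bigl(\rho q-V(x)\bigr)\le\rho(y-x)+\lambda\bigl(\rho y-(R-1)D\bigr).$$

Adding the identity in (13),

$$V(1)-V(x)+\rho x\le s(1-Ry)+D+\rho y+\lambda\bigl(\rho y-(R-1)D\bigr).$$

The right side is nondecreasing in $s$ and in $D$. We may thus replace $s$ by $\bar s=1/f(y)$ and $D$ by $c\bar sy$. This gives

$$V(1)-V(x)+\rho x\le\bar s(1-1.276y)+\rho y+\lambda\delta,\qquad\text{where }\delta=\rho y-(R-1)c\bar sy. \tag{16}$$

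We have $\delta\ge0$, because $\bar s\le\Lambda$ and $(R-1)c\Lambda=\rho$.

If $x\le0.45$, use $\lambda\le1$. The right side of (16) is then at most $\bar s(1-1.52944y)+2.048y$, which is at most $1.657$ by (5d). Now apply (6).

If $x>0.45$, then $y>3/8$, and

$$\delta=\rho R\,(q-y)\,\frac{y}{1-y}\le\frac{\rho R}{R-1}\,(q-y).$$

Since $(y-x)(q-y)\le(q-x)^2/4$, we get $\lambda\delta\le0.644\,(q-x)$. By (16) and (5a),

$$V(1)-V(x)\le1.553-\rho x+0.644\,(q-x).$$

At $x=0.45$ this line is below $1.191<\tau(0.45)$. Its slope $-1.668$ is smaller than every slope of $\tau$, so it stays below $\tau$ for $x\ge0.45$. ∎

**Proof of Theorem 4.1.** We show that $L_C\le V$ on $[0,\infty)$ for every chain $C$, by induction on the load. This holds for empty chains.

Let $C$ have load $y>0$, and suppose that the claim holds for all smaller loads. Then $y$ is regular. By Lemma B.2, Lemma B.1 applies to $C$, and Lemma B.3 applies with $w=y$. Put $r=p_1/y$, and recall from (8) that $u(y)\le sf(r)$. For $0\le\xi\le1$,

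$$
\begin{aligned}
L_C(\xi y)-V(\xi y)&=sy(\xi-R)+\bigl(V(y)-V(\xi y)\bigr)+D\\
&\le sy\Bigl(\xi-R+f(r)\tau(\xi)+\rho rf(r)+cr\Bigr)\\
&\le0,
\end{aligned}
$$

where the last step is Lemma A.2. To the right of $y$, the inequality $L_C\le V$ holds by (10). This completes the induction.

Thus every machine satisfies (1), and every $w>0$ is regular. A discarded job $w$ has $u(w)=0$, so Lemma B.3 with $x=0$ gives $V(w)=0$. Lemma 2.1 now yields $G_{\mathtt{OPT}}\le1.66\,G_{\mathtt{ALG}^f}$. ∎

### B.4 Ordinal Algorithms

**Proof of Proposition 4.2.** Suppose that an ordinal algorithm has ratio $R'<2$. Take the speeds $(1,\varepsilon,\dots,\varepsilon)$ and release the jobs $1,2,4,\dots,2^{m-1}$.

If $2^j$ is the first job not assigned to machine $1$, stop there. The algorithm gains at most $2^{j-1}+\varepsilon2^j$, while the optimum is at least $2^j$. For small $\varepsilon$ this ratio exceeds $R'$. So every job goes to machine $1$.

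The algorithm makes the same decisions when all speeds equal $1$. Its ratio is then $(2^m-1)/2^{m-1}$, which exceeds $R'$ for large $m$. ∎
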